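# DYKSTRA'S ALGORITHM WITH BREGMAN PROJECTIONS BEYOND CO-FINITENESS: SMOOTH BOUNDARIES AND CORNERS

Claude

*Autonomous unpublished manuscript*

Bauschke and Lewis proved convergence of Dykstra's algorithm with Bregman projections for very strictly convex Legendre functions $f$ whose conjugate $f^*$ is finite everywhere. We ask which other domains of $f^*$ are safe. Their formula can become undefined, and we show that it does for the Burg entropy. We therefore use its variational form, which is always defined. Under the usual relative interior qualification, this iteration converges to the Bregman projection whenever $\operatorname{dom}f^*$ contains none of its corners. A curvature condition, satisfied by the Burg entropy and by $\sqrt{1+\|x\|^2}$, gives convergence under the weaker qualification of Bauschke and Lewis. Conversely, every open convex set with a corner leads, after three coordinates are added, to a very strictly convex Legendre function and two constraints with a common interior point for which the iterates tend to infinity. Such constraints also exist in $\mathbb R^7$ for $\sum_j e^{x_j}$ and for $\sum_j\sqrt{1+x_j^2}$.

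*Keywords:* Best approximation; Bregman projection; Burg entropy; Co-finite function; Dykstra's algorithm; Legendre function

*Mathematics Subject Classifications:* Primary: 90C25; Secondary: 41A29, 52A41, 65K05

## 1. INTRODUCTION

Our standing assumptions are that

> $f$ is a convex function of Legendre type on a Euclidean space $E$, with Bregman distance $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$,

and that

> $C_1,\dots,C_N$ are closed convex sets whose intersection $C$ meets $\operatorname{int}(\operatorname{dom}f)$.

Given $x_0\in\operatorname{int}(\operatorname{dom}f)$, we seek its *Bregman projection* $P^{(f)}_Cx_0$, the minimizer of $D_f(\cdot,x_0)$ over $C$. Extend $(C_n)$ periodically and put $q_k:=0$ for $k\le0$. *Dykstra's algorithm with Bregman projections* is

$$x_n:=P^{(f)}_{C_n}\nabla f^*\big(\nabla f(x_{n-1})+q_{n-N}\big),\qquad q_n:=q_{n-N}+\nabla f(x_{n-1})-\nabla f(x_n).\tag{1}$$

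Censor and Reich [8] proposed it and analysed it for halfspaces. Bauschke and Lewis [3, Theorem 3.2], extending the argument of Boyle and Dykstra [6], proved that $x_n\to P^{(f)}_Cx_0$ if $f$ is very strictly convex and *co-finite*, that is, $\operatorname{dom}f^*=E$. (See [7, 11] for other analyses and [1, 4, 9] for applications.) Co-finiteness does two jobs in their proof.

1. It makes (1) meaningful. Whether (1) is well defined for the Burg entropy is left open in [3, Remark 3.4]; Example 2.3 shows that it need not be. The remedy is to write the step as
$$x_n:=\operatorname*{argmin}_{x\in C_n}\big\{D_f(x,x_{n-1})-\langle q_{n-N},x\rangle\big\},\tag{2}$$
with $q_n$ as before. This form comes from the known reading of the method as dual coordinate ascent [7, 11]. It is always defined, and it agrees with (1) as long as (1) is defined. From now on, *Dykstra's algorithm* means (2).

2. It keeps $(x_n)$ bounded, because the level sets of $D_f(c,\cdot)$ are bounded when $\operatorname{dom}f^*$ is open [2, Corollary 3.11]. All convergence proofs for general convex constraints that we know of rely on such compactness. It is unavailable for $e^t$, $\ln(1+e^t)$ and $\sqrt{1+\|x\|^2}$, whose conjugates have closed domains.

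*Our aim is to determine which shapes of $\operatorname{dom}f^*$ guarantee that Dykstra's algorithm converges.*

A *corner* of a convex set with nonempty interior is a boundary point with more than one supporting hyperplane. We show that corners are the only obstruction.

- If $\operatorname{dom}f^*$ contains none of its corners, the algorithm converges under a relative interior qualification. Under a curvature condition on $f$, the standing assumptions suffice (Theorem 3.2).
- Every domain with a corner supports a divergent example once three coordinates are added (Theorem 3.6).
- For sums $\sum_j\varphi(x_j)$ with $\varphi$ very strictly convex and semi-algebraic, convergence in every dimension holds exactly when $\operatorname{dom}\varphi^*$ is open. Without semi-algebraicity, a gap remains between our sufficient and necessary conditions (Theorem 4.2 and Remark 4.3).

Section 2 sets up the iteration and describes it through the epigraph of $f^*$. Section 3 contains the convergence theorem and its converse. Section 4 treats particular functions and affine constraints.

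Notation follows [10]. The normal cone to $S$ at $x$ is $\mathcal N_S(x)$, and $\mathbf 1$ is the vector of ones. As in [3], $f$ is *very strictly convex* if it has a continuous positive definite Hessian on $\operatorname{int}(\operatorname{dom}f)$.

## 2. TOOLS

### 2.1. Legendre Functions

**Fact 2.1** ([10, Theorems 26.1 and 26.5, Corollary 14.2.2]) A closed proper convex function $f$ is Legendre if and only if it is differentiable and strictly convex on $\operatorname{int}(\operatorname{dom}f)\ne\emptyset$ and has no subgradients elsewhere. In this case $f^*$ is Legendre, and $\nabla f$ is a homeomorphism of $\operatorname{int}(\operatorname{dom}f)$ onto $\operatorname{int}(\operatorname{dom}f^*)$ with inverse $\nabla f^*$. For $u\in\operatorname{int}(\operatorname{dom}f^*)$, the function $f-\langle u,\cdot\rangle$ has bounded level sets.

**Fact 2.2** ([2, Proposition 3.16]) Let $S$ be a closed convex set meeting $\operatorname{int}(\operatorname{dom}f)$, and let $y\in\operatorname{int}(\operatorname{dom}f)$. Then $P^{(f)}_Sy$ is the only point $x\in S\cap\operatorname{int}(\operatorname{dom}f)$ with $\nabla f(y)-\nabla f(x)\in\mathcal N_S(x)$.

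### 2.2. The Iteration

**Example 2.3** (Burg entropy) Let $f(\xi)=-\ln\xi_1-\ln\xi_2$, so that $\operatorname{dom}f^*$ is the open negative quadrant. Take
$$C_1=\{\xi_1\le1\},\qquad C_2=\{4\xi_1+\xi_2\ge16\},\qquad x_0=(4,4).$$
Then $(1,12)\in C$. By Fact 2.2, $x_1=(1,4)$ with $q_1=(\frac34,0)$, and $x_2=(2,8)$ with $q_2=-\frac18(4,1)$. Now $\nabla f(x_2)+q_1=(\frac14,-\frac18)\notin\operatorname{dom}f^*$, so (1) does not define $x_3$.

Write $u_n:=\nabla f(x_n)$, and let $I_n:=\{k\ge1:n-N<k\le n\}$ index the latest sweep.

**PROPOSITION 2.4** *The minimizer in (2) exists and is unique. It is characterized by*
$$x_n\in C_n\cap\operatorname{int}(\operatorname{dom}f)\quad\text{and}\quad q_n\in\mathcal N_{C_n}(x_n),\tag{3}$$
*and it is given by (1) whenever (1) is defined. Moreover, $\sum_{k\in I_n}q_k=u_0-u_n$. For $c\in C\cap\operatorname{int}(\operatorname{dom}f)$, all terms of*
$$V_n(c):=D_f(c,x_n)+\sum_{k\in I_n}\langle q_k,x_k-c\rangle$$
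*are nonnegative, and*
$$V_{n-1}(c)-V_n(c)\ge D_f(x_n,x_{n-1}).\tag{4}$$

*Proof* By induction, $\langle q_{n-N},\cdot\rangle$ is bounded above on $C_n$. Since $D_f(\cdot,x_{n-1})$ is closed and has bounded level sets, a minimizer exists. By the sum rule [10, Theorem 23.8], the minimizers are the points satisfying (3). Strict convexity gives uniqueness, and Fact 2.2 gives agreement with (1).

The formula for $\sum q_k$ follows by telescoping, and nonnegativity follows from (3). For (4) we argue as in [3]. The identity
$$D_f(c,x_{n-1})=D_f(c,x_n)+D_f(x_n,x_{n-1})+\langle q_n-q_{n-N},x_n-c\rangle$$
shows that the left side of (4) exceeds the right side by $\langle q_{n-N},x_{n-N}-x_n\rangle\ge0$. This term is read as $0$ when $n\le N$. ∎

### 2.3. The Epigraph of the Conjugate

For $x\in\operatorname{int}(\operatorname{dom}f)$, put
$$p(x):=\big(\nabla f(x),f^*(\nabla f(x))\big),\qquad \nu(x):=\frac{(x,-1)}{\sqrt{1+\|x\|^2}}.$$
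Then $\nu(x)$ is the unit outer normal to $\operatorname{epi}f^*$ at $p(x)$. Since $D_f(x,y)=\langle(x,-1),p(x)-p(y)\rangle$, we have
$$0\le\langle\nu(x),p(x)-p(y)\rangle\le D_f(x,y).\tag{5}$$

**PROPOSITION 2.5** *Let $(\xi,-\tau)$ be a unit outer normal to $\operatorname{epi}f^*$ at $(u,t)$. Then one of the following holds:*

(i) *$\tau>0$, $u\in\operatorname{int}(\operatorname{dom}f^*)$ and $\xi/\tau=\nabla f^*(u)$;*

(ii) *$\tau=0$ and $\xi$ is a unit outer normal to $\operatorname{dom}f^*$ at the boundary point $u$.*

*In particular, the unit outer normal is unique if $\operatorname{dom}f^*$ contains none of its corners.*

*Proof* Clearly $\tau\ge0$. If $\tau>0$, then $\xi/\tau\in\partial f^*(u)$ and Fact 2.1 applies. The case $\tau=0$ is immediate. The position of $u$ determines which case occurs, and uniqueness follows. ∎

**DEFINITION 2.6** We call $f$ *round* if for every bounded $B\subset E\times\mathbb R$ there is $K$ such that
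$$\|\nu(x)-\nu(y)\|^2+\|\nabla f(x)-\nabla f(y)\|^2\le K\,D_f(x,y)\quad\text{whenever }p(x),p(y)\in B.$$

**Examples 2.7** The following functions are round:

(i) every very strictly convex Legendre function with $\operatorname{dom}f^*$ open;

(ii) $h+\varepsilon\sqrt{1+\|\cdot\|^2}$, where $\varepsilon>0$ and $h:E\to\mathbb R$ is convex with Lipschitz gradient.

*Proof* (i) As $\operatorname{epi}f^*$ is closed, the gradients $\nabla f(x)$ with $p(x)\in B$ lie in a compact subset of the open set $\operatorname{dom}f^*$. Hence these $x$ lie in a compact convex subset of $\operatorname{int}(\operatorname{dom}f)$. On that set, $D_f(x,y)$ dominates a positive multiple of $\|x-y\|^2$ and $\nabla f$ is Lipschitz [3, Proposition 2.10]. The map $\nu$ is Lipschitz too.

(ii) The Bregman distance of $\sqrt{1+\|\cdot\|^2}$ equals
$$\sqrt{1+\|x\|^2}\,\big(1-\langle\nu(x),\nu(y)\rangle\big)\ge\tfrac12\|\nu(x)-\nu(y)\|^2.$$
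Also, a convex $f$ with $L$-Lipschitz gradient on $E$ satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le2LD_f(x,y)$. ∎

## 3. MAIN RESULTS

### 3.1. Convergence

**Fact 3.1** ([6]; [3, Proposition 3.1]) If $\rho_k\ge0$ and $\sum_k\rho_k^2<+\infty$, then
$$\liminf_n\,(\rho_1+\dots+\rho_n)\sum_{k\in I_n}\rho_k=0.$$

**THEOREM 3.2** *In addition to the standing assumptions, suppose that one of the following holds.*

(i) *$\operatorname{dom}f^*$ contains none of its corners, and some point of $C\cap\operatorname{int}(\operatorname{dom}f)$ lies in $\operatorname{ri}C_i$ for every non-polyhedral $C_i$.*

(ii) *$f$ is round.*

*Then the sequence $(x_n)$ defined by (2) converges to $P^{(f)}_Cx_0$.*

*Proof* Fix $c_0\in C\cap\operatorname{int}(\operatorname{dom}f)$; in case (i), take the point in the hypothesis. By (4),
$$V_n(c_0)\le D_f(c_0,x_0)\quad\text{and}\quad\sum_nD_f(x_n,x_{n-1})<+\infty.$$
Now $D_f(c_0,x_n)=f(c_0)+f^*(u_n)-\langle c_0,u_n\rangle$, and $f^*-\langle c_0,\cdot\rangle$ has bounded level sets. Hence $p_n:=p(x_n)$ is bounded. Write $\nu_n:=\nu(x_n)=(\tau_nx_n,-\tau_n)$.

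*Step 1: $\nu_n-\nu_{n-1}\to0$.* In case (ii) this is immediate. In case (i), let $(p,\nu,p',\nu')$ be a cluster point of $(p_n,\nu_n,p_{n-1},\nu_{n-1})$. Then $\nu$ and $\nu'$ are unit outer normals to $\operatorname{epi}f^*$ at $p$ and $p'$, respectively. By (5), $\langle\nu,p-p'\rangle=0$, so $\nu$ is also normal at $p'$. Proposition 2.5 gives $\nu=\nu'$.

*Step 2: choice of multipliers.* For each $n\ge N$ we choose $\tilde q_k\in\mathcal N_{C_k}(x_k)$, $k\in I_n$, with sum $u_0-u_n$, and put
$$\varepsilon_n:=\sum_{k\in I_n}\|\tilde q_k\|\,\|\nu_k-\nu_n\|.$$

In case (ii), take $\tilde q_k:=q_k$. The numbers $\rho_k:=\|\nu_k-\nu_{k-1}\|+\|u_k-u_{k-1}\|$ are square summable, and $\sum_{k\in I_n}\|q_k\|\le\rho_1+\dots+\rho_n$. Fact 3.1 gives $\liminf\varepsilon_n=0$.

In case (i), split $q_k=q_k'+q_k''$, with $q_k''$ in a polyhedral cone $M_k$, as follows. If $C_k$ is polyhedral, let $q_k':=0$ and $M_k:=\mathcal N_{C_k}(x_k)$. Otherwise let $L$ be the subspace parallel to $\operatorname{aff}C_k$, let $q_k'$ be the component of $q_k$ in $L$, and let $M_k:=L^\perp$. Since $C_k$ then contains a relative ball of some radius $\delta>0$ about $c_0$,
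$$\delta\|q_k'\|\le\langle q_k,x_k-c_0\rangle\le V_k(c_0).$$
So the $q_k'$ are bounded, and hence so are the sums $\sum_{k\in I_n}q_k''$.

Only finitely many cones $M_k$ occur. By Carathéodory's theorem, each of these sums is a nonnegative combination of linearly independent generators of the cones $M_k$, $k\in I_n$. It therefore equals $\sum_{k\in I_n}\tilde q_k''$ for some uniformly bounded $\tilde q_k''\in M_k$. Take $\tilde q_k:=q_k'+\tilde q_k''$. By Step 1, $\varepsilon_n\to0$.

*Step 3: if $\varepsilon_n\to0$ along a subsequence, then $x_n\to P^{(f)}_Cx_0$ along it.* For $c\in C$, the vector $\tau_k(x_k-c)$ is the image of $\nu_k$ under a fixed linear map of norm at most $1+\|c\|$. Thus
$$0\le\sum_{k\in I_n}\tau_k\langle\tilde q_k,x_k-c\rangle\le\langle u_0-u_n,\tau_n(x_n-c)\rangle+(1+\|c\|)\,\varepsilon_n.\tag{6}$$
Consider any further subsequence along which $p_n\to(\bar u,\bar t)$ and $\nu_n\to(\xi,-\tau)$. Then (6) gives
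$$\langle u_0-\bar u,\xi-\tau c\rangle\ge0\quad\text{for every }c\in C.\tag{7}$$
If $\tau=0$, then $\xi$ is a unit outer normal to $\operatorname{dom}f^*$ at $\bar u$. Since $u_0$ is an interior point, $\langle u_0-\bar u,\xi\rangle<0$, contrary to (7).

Hence $\tau>0$ and $x_n\to\bar x:=\xi/\tau=\nabla f^*(\bar u)$. By Step 1, all $x_k$ with $k\in I_n$ also tend to $\bar x$, so $\bar x\in C$. By (7) and Fact 2.2, $\bar x=P^{(f)}_Cx_0$. This proves Step 3 and settles case (i).

*Step 4: the whole sequence in case (ii).* Take $c=\bar x$ in (6), along a subsequence with $\varepsilon_n\to0$. The right side tends to $0$ and the $\tau_k$ stay away from $0$, so $V_n(\bar x)\to0$ along this subsequence. By (4), the entire sequence $V_n(\bar x)$ tends to $0$. Consequently
$$f(\bar x)+f^*(u_n)-\langle\bar x,u_n\rangle=D_f(\bar x,x_n)\to0.$$
Every cluster point of $(u_n)$ is thus a subgradient of $f$ at $\bar x$. So $u_n\to\nabla f(\bar x)$ and $x_n\to\bar x$. ∎

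**Remark 3.3**

- By Examples 2.7(i), case (ii) contains [3, Theorem 3.2]. It also contains the extension to open domains in [3, Remark 3.4], where well-definedness had to be assumed.
- The qualification in (i) is that of Tseng [11]; see [3, Remark 3.5].
- The proof keeps the outline of [3, 6] but applies it to the normals $\nu_n$, which always have cluster points. Boundedness of $(x_n)$ is obtained only at the end.

### 3.2. Divergence

We now take $N=2$. We prescribe an orbit first and fit the sets to it afterwards. Bolte and Pauwels [5] use this general strategy, with a different construction, for counterexamples in smooth convex minimization.

The *corrections* of an arbitrary sequence $(x_n)_{n\ge0}$ in $\operatorname{int}(\operatorname{dom}f)$ are defined by $q_{-1}=q_0=0$ and $q_n=q_{n-2}+\nabla f(x_{n-1})-\nabla f(x_n)$. Below, $m\equiv n$ means that $m$ and $n$ are positive integers of equal parity. We first build an orbit that satisfies the normality condition (3) with room to spare.

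**PROPOSITION 3.4** *Let $\varphi$ be a very strictly convex Legendre function on $\mathbb R$, and let $\Phi(z):=\sum_{j=1}^3\varphi(z_j)$. There exist $\sigma>0$, a point $c\in\operatorname{int}(\operatorname{dom}\Phi)$, and a sequence $(z_n)_{n\ge0}$ in $\operatorname{int}(\operatorname{dom}\Phi)$ with bounded corrections $(r_n)$, such that for all distinct $m\equiv n$,*
$$\langle r_n,z_n-z_m\rangle\ge\sigma\min\{m,n\}^{-4}\quad\text{and}\quad\langle r_n,z_n-c\rangle\ge\sigma.$$

*Proof* After an affine change of variable and addition of an affine function, we may assume $[-2,2]\subset\operatorname{int}(\operatorname{dom}\varphi)$ and $\varphi(0)=\varphi'(0)=0$. Let $\kappa>0$ be small; implied constants do not depend on it. Put $\omega_n:=(n+2)^{-1/2}$ and define $t_n$, $n\ge0$, by
$$\varphi'(t_n)=\kappa(-1)^n(\omega_{n-1}-\omega_n).$$
The corrections $\pi_n$ of $(t_n)$ satisfy $\pi_{n+2}-\pi_n=\kappa(-1)^n(\omega_{n+2}-\omega_n)$, so $|\pi_n|\le\kappa$. For $n\ge1$, both $\pi_{n+2}-\pi_n$ and $t_{n+2}-t_n$ have sign $(-1)^{n+1}$. Their exact orders are $\kappa n^{-3/2}$ and $\kappa n^{-5/2}$, respectively.

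Let $\bar\pi_n:=\frac12(\pi_n+\pi_{n+2})$. Put $s_{-1}=s_0:=0$ and $s_1=s_2:=1$, and define positive numbers $s_{n+2}$ by
$$\varphi(s_{n+2})-\varphi(s_n)=\bar\pi_n(t_{n+2}-t_n)\qquad(n\ge1).$$
For $m\equiv n$ this gives $|\varphi(s_m)-\varphi(s_n)|\le\kappa|t_m-t_n|$. So for small $\kappa$ the $s_n$, $n\ge1$, are well defined and lie in $[\frac12,\frac32]$, and
$$D_\varphi(s_m,s_n)=O(\kappa^2)(t_m-t_n)^2.\tag{8}$$

Let $z_n:=(t_n,s_n,s_{n-1})$ for odd $n$, and $z_n:=(t_n,s_{n-1},s_n)$ for even $n$. The corrections are $r_n=(\pi_n,-\varphi'(s_n),0)$ and $r_n=(\pi_n,0,-\varphi'(s_n))$, respectively. For distinct $m\equiv n$ we get
$$\langle r_n,z_n-z_m\rangle=S-D_\varphi(s_m,s_n),$$
where
$$S:=\varphi(s_m)-\varphi(s_n)-\pi_n(t_m-t_n)=\sum_k|\bar\pi_k-\pi_n|\,|t_{k+2}-t_k|.$$
Here $k\equiv n$ runs from $l:=\min\{m,n\}$ to $\max\{m,n\}-2$.

We have $|\pi_{k+2}-\pi_k|\ge\delta|t_{k+2}-t_k|$ for a fixed $\delta>0$, and hence $S\ge\frac\delta2(t_m-t_n)^2$. By (8), $\langle r_n,z_n-z_m\rangle\ge S/2$ for small $\kappa$. The term $k=l$ alone shows that $S$ is at least a positive multiple of $\kappa^2l^{-4}$. Finally, for $c:=(0,2,2)$,
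$$\langle r_n,z_n-c\rangle=\pi_nt_n+\varphi'(s_n)(2-s_n)\ge\tfrac12\varphi'(\tfrac12)-O(\kappa^2).\qquad∎$$

This margin can absorb small violations of (3) by a second sequence that runs off to infinity.

**PROPOSITION 3.5** *Let $f(x)=\sum_{j=1}^Jf_j(x_j)$, where each $f_j$ is Legendre and $sf_j'(-s)\to0$ as $s\to+\infty$. Suppose there are $e\in\mathbb R^J$, $\theta\in\,]0,1[$, $K>0$ and, for all large $k$, points $a_k,a_k',b_k,b_k'\in\operatorname{int}(\operatorname{dom}f)$ with negative coordinates, such that:*

(a) *$\langle e,x\rangle=\|x\|_1$ for $x=a_k,a_k'$, and $\langle e,x\rangle=-\|x\|_1$ for $x=b_k,b_k'$;*

(b) *$\nabla f(b_k)+\nabla f(b_k')-\nabla f(a_k)-\nabla f(a_k')=\gamma_ke$ with $\gamma_k\ge\theta^k/K$;*

(c) *$\|\nabla f(x)\|_\infty\le K\theta^k$ and $\theta^k\|x\|_1=o(k^{-4})$ at these four points.*

*Let $\Phi$ be as in Proposition 3.4, and let $\hat f(x,z):=f(x)+\Phi(z)$. Then there are two closed convex sets with a common interior point in $\operatorname{int}(\operatorname{dom}\hat f)$, and a starting point, for which the iterates (2) for $\hat f$ tend to infinity in norm.*

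*Proof* Fix an integer $T\ge3K^2/\theta$. Let $k_0$ be large; implied constants do not depend on it. For $k=k_0,k_0+1,\dots$ in turn, let *stage $k$* of the sequence $x_2,x_3,\dots$ consist of $T$ copies of the quadruple $b_k,a_k,b_k',a_k'$. By (a),
$$\langle e,x_m\rangle=(-1)^{m+1}\|x_m\|_1\quad\text{and}\quad\langle\mathbf 1,x_m\rangle=-\|x_m\|_1\qquad(m\ge2).\tag{9}$$
Put $\rho:=T\sum_{k\ge k_0}\gamma_k$, which has exact order $\theta^{k_0}$. Define $x_0$ and $x_1$ by $\nabla f(x_0)=2\rho\mathbf 1$ and $\nabla f(x_1)=\rho\mathbf 1$. With $u_n=\nabla f(x_n)$, let
$$F_n:=u_{n+1}-u_{n+2}+u_{n+3}-\cdots\qquad(n\ge-1).$$
This series converges absolutely by (c). By (b), $F_1=\rho e$. Hence $F_0=\rho(\mathbf 1-e)$ and $F_{-1}=\rho(\mathbf 1+e)$. The corrections of $(x_n)$ are therefore
$$q_n=\rho\big(\mathbf 1+(-1)^{n+1}e\big)-F_n.\tag{10}$$

If $x_n$ belongs to stage $k$, then $\|F_n\|=O(\theta^k)$ and
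$$F_n=(-1)^{n+1}\rho_ne+\eta_n,\qquad\text{with}\quad\rho_n\ge T\gamma_{k+1}\ge3K\theta^k\ge\|\eta_n\|_\infty.$$
Here $\eta_n$ collects the at most three terms that complete the current quadruple. The same decomposition holds for $n=1$, with $\rho_1=\rho$ and $\eta_1=0$. By (9) and (10),
$$\langle q_n,x_m\rangle=-\langle F_n,x_m\rangle\le0\qquad(m\equiv n,\ m\ge2).$$

For $x_n$ in stage $k$ we have $k\ge n/(4T)$ and, by (c), $|\langle q_n,x_n\rangle|=o(k^{-4})$. Also $\sup_n\|q_n\|=O(\rho)$, and $\rho\|x_1\|\to0$ as $k_0\to\infty$ because $sf_j'(-s)\to0$. Fix $c'\in\operatorname{int}(\operatorname{dom}f)$, and take $\sigma$, $c$, $(z_n)$, $(r_n)$ from Proposition 3.4. For large $k_0$, these estimates give
$$\langle q_n,x_m-x_n\rangle\le\sigma\min\{m,n\}^{-4}\quad\text{and}\quad\langle q_n,c'-x_n\rangle\le\sigma/2\qquad(m\equiv n).$$

The sequence $\hat x_n:=(x_n,z_n)$ has bounded corrections $\hat q_n=(q_n,r_n)$. Combining the last display with Proposition 3.4, we find that $\langle\hat q_n,y-\hat x_n\rangle\le0$ for $y=\hat x_m$ with $m\equiv n$, and for every $y$ in a small fixed ball $B$ about $(c',c)$. Put
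$$C_i:=\operatorname{cl}\operatorname{conv}\big(B\cup\{\hat x_m:m\equiv i\}\big)\qquad(i=1,2).$$
Then (3) holds for every $n$, so $(\hat x_n)$ is the sequence (2) started at $\hat x_0$. Since $u_n\to0$, every coordinate of $x_n$ tends to $-\infty$. ∎

**THEOREM 3.6** *For a nonempty open convex set $U\subseteq E$, the following are equivalent.*

(i) *$U$ has no corners.*

(ii) *For every $d\ge0$ and every Legendre function $f$ with $\operatorname{int}(\operatorname{dom}f^*)=U\times\mathbb R^d$, the iterates (2) converge to $P^{(f)}_Cx_0$ whenever the constraints satisfy the qualification in Theorem 3.2(i).*

(iii) *For every finite, very strictly convex Legendre function $f$ with $\operatorname{int}(\operatorname{dom}f^*)=U$, the iterates (2) for $f(x)+\frac12\|z\|^2$ on $E\times\mathbb R^3$ are bounded whenever there are two constraints with a common interior point.*

*Proof* If $U$ has no corners, neither does $U\times\mathbb R^d$. So Theorem 3.2 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that $U$ has a corner. Adding a linear function to $f$ translates $U$ without changing the iterates, so we may place the corner at $0$. We show that (iii) fails.

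*Step 1: the quadrant.* Prescribe the following gradients in $\mathbb R^2$, for $k\ge0$.

| Point | Gradient |
|---|---|
| $b_k=-27^k(1,2)$ | $100^{-k}(11,13)$ |
| $a_k=a_k'=-27^k(6,3)$ | $100^{-k}(7,7)$ |
| $b_k'=-27^k(9,18)$ | $100^{-k}(2,2)$ |

In each coordinate the data are strictly increasing, so they are interpolated by a smooth increasing diffeomorphism of $\mathbb R$ onto $]0,+\infty[$. Integration gives a finite, separable, very strictly convex function $h$ on $\mathbb R^2$. The interior of $\operatorname{dom}h^*$ is the open positive quadrant $Q$.

Proposition 3.5 applies to $h$ with $e=(-3,3)$, $\theta=1/100$ and $\gamma_k=\theta^k/3$. With $\Phi=\frac12\|\cdot\|^2$, it yields sets $C_1,C_2$ and a divergent orbit $(x_n,z_n)$ with corrections $(q_n,r_n)$. For some $M>0$, all gradients $\nabla h(x_n)$ lie in the triangle
$$\Delta:=\operatorname{conv}\{0,(M,M),(M,2M)\}.$$

*Step 2: placing $\Delta$ in the corner.* Two linearly independent inner normals to $U$ at $0$ define a linear surjection $A:E\to\mathbb R^2$ with $A(U)\subseteq Q$. The positive multiples of points of $A(U)$ form an open sector in $Q$. After composing $A$ with an isomorphism, we may assume that this sector equals $Q$. After rescaling $A$, there are $v_1,v_2\in U$ with $Av_1=(M,M)$ and $Av_2=(M,2M)$. Let $R$ be the right inverse of $A$ with range $\operatorname{span}\{v_1,v_2\}$. Then $R\Delta\subset U\cup\{0\}$.

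*Step 3: a barrier vanishing on $R\Delta$.* Choose increasing compact convex sets $K_l$ with $R\Delta\subseteq K_l\subset U\cup\{0\}$ whose interiors cover $U$. For each $l$, separation and compactness give finitely many affine functions that are nonpositive on $K_l$ and whose maximum exceeds $1$ on $\{u\in\operatorname{bd}U:1/l\le\|u\|\le l\}$.

On $\operatorname{cl}U$, let $\beta$ be the sum of the cubes of the positive parts of all these functions. Elsewhere let $\beta=+\infty$. Then $\beta$ is closed, convex and nonnegative, has domain $U\cup\{0\}$, and vanishes on $R\Delta$. The sum is locally finite on $U$, so $\beta$ is $C^2$ there.

*Step 4: transfer.* Define
$$g(u):=h^*(Au)+\tfrac12\|u-RAu\|^2+\beta(u).$$
On $U$, the function $g$ has a continuous positive definite Hessian. It has no subgradient at $0$, because the derivative of $t\mapsto g(tv_1)=h^*(tM,tM)$ tends to $-\infty$ as $t\downarrow0$. So $g$ is Legendre. It grows superlinearly, since $h^*$ does. Thus $f:=g^*$ is finite, Legendre and, by the inverse function theorem, very strictly convex.

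For $w\in\Delta\setminus\{0\}$, the last two terms of $g$ attain their minima at $Rw$. Hence $\nabla g(Rw)=A^T\nabla h^*(w)$, and so $\nabla f(A^Tx_n)=R\nabla h(x_n)$. The sequence $(A^Tx_n,z_n)$ therefore has corrections $(Rq_n,r_n)$. Since $R^TA^T=I$, it satisfies (3) for the sets
$$\{(x,z):(R^Tx,z)\in C_i\}\qquad(i=1,2).$$
These sets have a common interior point, and $\|A^Tx_n\|\to+\infty$. ∎

**Remark 3.7**

- Theorem 3.6 classifies domains. It does not assert that every function with a corner in $\operatorname{dom}f^*$ fails, nor that three extra coordinates are necessary.
- The divergent orbits above are orbits of (2). By (10), the first block of the argument of the conjugate gradient map in (1) approaches $\rho(\mathbf 1\pm e)$. These vectors have a negative entry, so (1) eventually becomes undefined. Example 4.5 shows divergence for ordinary Bregman projections, where this distinction does not arise.

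## 4. APPLICATIONS

**Example 4.1** The Burg entropy $-\sum_j\ln x_j$, the function $-\ln\det$ on positive definite matrices, and $\sqrt{1+\|x\|^2}$ are round by Examples 2.7. For each of them, (2) converges to $P^{(f)}_Cx_0$ under the standing assumptions alone.

For separable functions, $\operatorname{dom}f^*$ is a box. If the sides contain an endpoint, the box contains corners.

**THEOREM 4.2** *Let $\varphi$ be a very strictly convex Legendre function on $\mathbb R$, and let $f(x):=\sum_{j=1}^J\varphi(x_j)$.*

(i) *If $\operatorname{dom}\varphi^*$ is open, then (2) converges to $P^{(f)}_Cx_0$ for every $J$, under the standing assumptions.*

(ii) *Suppose that, for some real $\ell$,*
$$\varphi'(t)-\ell=o\big(1/(|t|\ln^4|t|)\big)$$
*as $t\to-\infty$ or as $t\to+\infty$. Then for every $J\ge7$ there are two closed convex sets with a common interior point in $\operatorname{int}(\operatorname{dom}f)$, and a starting point, for which $\|x_n\|\to+\infty$.*

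*If $\varphi$ is semi-algebraic, then exactly one of the two cases occurs.*

*Proof* Part (i) follows from Examples 2.7(i) and Theorem 3.2.

For (ii), reflect $\varphi$ if necessary and subtract a linear function, so that $v(s):=\varphi'(-s)=o(1/(s\ln^4s))$ as $s\to+\infty$. For large $k$, define $s_k>0$ by $v(s_k)=4^{-k}$. Then $4^{-k}s_k=o(k^{-4})$. This is clear for indices with $s_k\le2^k$, and for the others it follows from $\ln s_k\ge k\ln2$.

With $s=s_k$, $t=s_{k+1}$ and $r=4t-s$, put
$$a_k=-(t,t,s,r),\quad a_k'=-(t,t,r,s),\quad b_k=-(s,r,t,t),\quad b_k'=-(r,s,t,t).$$
Each of these points has $1$-norm $6t$. Conditions (a)–(c) of Proposition 3.5 hold in $\mathbb R^4$ with $e=(3,3,-3,-3)$, $\theta=\frac14$ and
$$\gamma_k=\tfrac13\big(v(s)+v(r)-2v(t)\big)\ge\tfrac16\,4^{-k}.$$
Using the same $\varphi$ in $\Phi$ gives the case $J=7$. For larger $J$, leave the other coordinates unconstrained.

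Finally, $\operatorname{dom}\varphi^*$ contains an endpoint $\ell$ if and only if $\varphi'-\ell$ is defined and integrable near $-\infty$ or near $+\infty$. For semi-algebraic $\varphi$, this tail is asymptotic to a multiple of $|t|^{-\alpha}$. Integrability then means $\alpha>1$, which is case (ii). ∎

**Remark 4.3**

- Part (ii) covers $e^t$, $\ln(1+e^t)$ and $\sqrt{1+t^2}$. Thus the algorithm always converges for $\sqrt{1+\|x\|^2}$ but can diverge for $\sum_j\sqrt{1+x_j^2}$.
- For the last two of these three kernels, adding $\varepsilon\sqrt{1+\|x\|^2}$ to $f$ restores convergence for every $\varepsilon>0$, by Examples 2.7(ii). The perturbation adds a small ball to $\operatorname{dom}f^*$ and so rounds off its corners.
- We leave undecided the case of tails that are integrable but not $o(1/(|t|\ln^4|t|))$.

We turn to affine constraints. The next result extends [3, Theorem 4.3], where $f$ is co-finite and very strictly convex.

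**THEOREM 4.4** *Under the standing assumptions, suppose that $\operatorname{dom}f^*$ contains none of its corners and that each $C_i$ is an affine subspace. Then the cyclic Bregman projections $x_n:=P^{(f)}_{C_n}x_{n-1}$ converge to $P^{(f)}_Cx_0$.*

*Proof* By (3), $\langle q_{n-N},\cdot\rangle$ is constant on $C_n$, so (2) is the method of cyclic Bregman projections. Affine subspaces are polyhedral, and Theorem 3.2(i) applies. ∎

The hypothesis on corners cannot be dropped, even for two linear subspaces.

**Example 4.5** Let $f(X):=\operatorname{tr}e^X$ on the symmetric $3\times3$ matrices. This is a Legendre function with $\nabla f(X)=e^X$, and $\operatorname{dom}f^*$ is the positive semidefinite cone. Let $C_1$ and $C_2$ consist of the matrices
$$Y(t,z)=\begin{pmatrix}-t&z&0\\z&-3t&0\\0&0&z\end{pmatrix}\quad\text{and}\quad X(s,z)=\operatorname{diag}(-s,-2s,z),$$
respectively. Then $C=\{0\}$. *For large $s$, the alternating Bregman projections started at $X(s,\ln4)$ are unbounded.*

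*Proof* Consider one sweep $X(s,z)\mapsto Y(t,z')\mapsto X(s',z'')$, with $3\le e^z\le5$ and $s$ large. Put $W:=e^{Y(t,z')}$ and $\alpha(s):=e^{-s}+2e^{-2s}$. By Fact 2.2, $z''=z'$ and
$$W_{11}+3W_{22}=e^{-s}+3e^{-2s},\qquad2W_{12}+e^{z'}=e^z,\qquad\alpha(s')=W_{11}+2W_{22}.$$
Let $S:=W_{11}+W_{22}$. Since $W$ is positive definite, $e^{-s}/3\le S\le2e^{-s}$ and $|e^{z'}-e^z|\le S$. In particular, $1\le z'\le2$.

With $\rho:=\sqrt{t^2+z'^2}$, we have
$$S=2e^{-2t}\cosh\rho,\qquad W_{22}=e^{-2t}\big(\cosh\rho-(t/\rho)\sinh\rho\big).$$
From $S\ge e^{-t}$ we get $t>0$. Then $S\le2e^{2-t}$, so $\rho\le2s$ for large $s$. Hence
$$W_{22}\ge\frac S2\Big(1-\frac t\rho\Big)\ge\frac S{4\rho^2}\ge\frac{e^{-s}}{48s^2},$$
and therefore
$$\alpha(s)-\alpha(s')=W_{22}-e^{-2s}\ge\frac{e^{-s}}{50s^2}.\tag{11}$$
For large $s$, it follows that $s'>s$ and
$$\sqrt{\alpha(s)}-\sqrt{\alpha(s')}\ge2e^{-s}\ge|e^{z'}-e^z|.$$
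Start with $e^z=4$, and with $s$ so large that these estimates hold and $\alpha(s)\le1$. By telescoping, $e^z$ stays in $[3,5]$, so (11) holds in every sweep. Consequently $s$ increases to $+\infty$. ∎
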